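# Runaway Bias in Repeated Evaluation Processes: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores produced in admissions and hiring often become the data from which the next evaluator learns. Celis, Kumar, Mehrotra, and Vishnoi modeled one round of evaluation as risk-averse loss minimization under an entropy constraint. They left open the long-term effect of interventions and the treatment of correlated dimensions. We address both by feeding the output of their model back into it, with some evaluations replaced by verified true utilities.

For the absolute loss and every rank-based verification policy, one explicit number decides the outcome. Either the evaluations converge to a unique equilibrium, or they fall without bound. This number depends on risk averseness and on who is verified, but not on the true utilities or the information constraint. If random audits must cover a fraction $\kappa$ of a group, then a quota that reveals the utilities of its top-ranked members must cover a fraction $\sqrt\kappa$. We obtain the corresponding criterion in every dimension. For quotas, audits, and reviews of the lowest-ranked, we also show that falling evaluations converge to a universal travelling wave. The proof uses a sharp lower bound on varentropy.

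## 1 Introduction

An evaluator rarely knows the true distribution of utility in a group. An admissions office consults the ratings it gave last year, and a screening algorithm is trained on scores assigned by its predecessor. True utility is observed only for some individuals, such as those who are selected or whose files are audited. The evaluator's picture of the group is therefore a mixture of facts and earlier judgments.

If each round of evaluation has a small downward skew, the verified cases may keep it in check, or it may accumulate indefinitely. A policymaker needs to know which of these happens and which interventions change the answer. We study this question in a model where the skew is produced by the evaluation process itself.

**Related work.** Kleinberg and Raghavan [15] and Emelianov et al. [10] study a single selection under a prescribed distortion of utilities. Celis, Kumar, Mehrotra, and Vishnoi [6] derive such distortions from a risk-averseness parameter $\alpha$ and a resource-information parameter $\tau$. They compare interventions by simulating one round in one dimension, and name long-term effects and correlated dimensions as open directions. We know of no later results on either for their model.

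The closest long-term study of evaluation bias is by Celis, Hays, Mehrotra, and Vishnoi [5]. There the bias is a multiplicative factor that feedback can only improve, and a quota speeds up its disappearance. Runaway feedback was studied in urn models of policing by Ensign et al. [11].

In work on retraining, Taori and Hashimoto [19] show that any positive fraction of real data bounds bias amplification for a uniformly calibrated learner. Hardt [13] shows that a small stable signal suffices for broad classes of affine retraining maps. Bertrand et al. [2] prove local stability when there is enough real data. The map studied here is neither affine nor uniformly calibrated for the mean, and our results are global.

Our arguments use several known ideas:

- The asymmetric absolute loss is equivalent to the payoff in a minimum-effort game, whose logit equilibria were studied through a potential in [1].
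- Averaging a drift over ranks is standard for rank-based diffusions [14].
- Our potential contains a rank-dependent functional [20], and it decreases for the same reason as in the concave-convex procedure [21].
- Proving uniqueness by displacement convexity is due to McCann [18]; see also [3].
- We use the dispersive order [16] and a convexity criterion of Chicone [7].

**Our contributions.** We determine when bias runs away, for every verification policy and every true density with finite mean (Theorem 3.1). We extend this to any number of correlated criteria (Theorem 3.2). These results rank the interventions. Changing $\tau$ never moves the threshold. For a given verification budget, verifying the lowest-ranked is the best policy for stability and verifying the highest-ranked is the worst (Section 4).

We then describe the runaway phase. The evaluations forget the true density and approach a fixed shape moving at constant speed (Theorem 3.3). Under random audits we determine this speed up to a universal constant and prove that it is strictly increasing in $\alpha$ (Theorem 3.4). These exact results concern the absolute loss, one of the losses proposed in [6]. Within a broad class of convex losses, we show that runaway can survive a positive audit rate exactly when the loss is Lipschitz (Theorem 3.5).

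## 2 Model

We follow one group whose true density $f_{\mathcal D}$ has finite mean and does not change over time. The model is built in four steps.

**Step 1: One round of evaluation.** For $\alpha\ge1$, the risk-averse version of the absolute loss is
$$\ell_\alpha(x,v)=\alpha(x-v)_++(v-x)_+ .$$
An evaluator who takes $\nu$ to be the distribution of utility assigns to the score $x$ the expected loss $I(x)=\int\ell_\alpha(x,v)\,d\nu(v)$. In [6], the density of the evaluations solves
$$\min_{g}\ \int I g\qquad\text{such that}\qquad \mathsf{Ent}(g):=-\int g\ln g\ \ge\ \tau. \tag{Opt}$$
Let $\mathcal L_\tau$ be the set of log-concave densities with entropy exactly $\tau$. Lemma 5.2 shows that (Opt) always has a solution in $\mathcal L_\tau$.

**Step 2: Incorporating verification.** A *policy* is a measurable function $\pi:[0,1]\to[0,1]$ with *budget* $b=\int_0^1\pi<1$. An individual whose evaluation has quantile rank $u$ in the group is verified with probability $\pi(u)$. Verification replaces the evaluation by the true utility.

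We assume that the rank $W$ and the true utility $V$ have the same joint law in every round. This law is otherwise arbitrary. For instance, $W$ and $V$ may be independent, or perfectly aligned as in the simulations of [6]. Define
$$\Phi(u)=\int_0^u(1-\pi),\qquad H(x)=\mathbb E\big[\pi(W)\mathbf 1_{V\le x}\big].$$
If the evaluations have distribution function $F$, the *record* left after verification has distribution function $\Phi\circ F+H$.

**Step 3: Incorporating feedback.** For a density $f$ with distribution function $F$, let $I_f$ be the expected loss against its record. It is convex, and almost everywhere
$$I_f'(x)=(1+\alpha)\big(\Phi(F(x))+H(x)\big)-1. \tag{1}$$

> A **trajectory** is a sequence $f_0,f_1,\dots$ in $\mathcal L_\tau$ such that $f_{t+1}$ solves (Opt) with $I=I_{f_t}$. An **equilibrium** is an $f\in\mathcal L_\tau$ that solves (Opt) with $I=I_f$.

The initial density is arbitrary; it may be the output of (Opt) for $\nu=f_{\mathcal D}$. We write $X_t\sim f_t$ and $m_t=\mathbb EX_t$.

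**Step 4: Generalizing to correlated dimensions.** Now let utilities and evaluations lie in $\mathbb R^d$. They are judged on $k$ criteria $\langle a_i,x\rangle$, where the nonzero vectors $a_i$ span $\mathbb R^d$. Criterion $i$ has its own $\alpha_i\geq 1$ and its own policy $\pi_i$, applied to ranks in that criterion. These define $b_i,\Phi_i,H_i$ as above. If $F_i$ is the distribution function of $\langle a_i,X\rangle$ for $X\sim f$, put
$$I_f(x)=\sum_{i=1}^k\int\ell_{\alpha_i}(\langle a_i,x\rangle,v)\,d(\Phi_i\circ F_i+H_i)(v).$$
The constraint in (Opt) applies to the joint entropy. Trajectories and equilibria are defined as before. When $k>d$, the coordinates of the evaluation are in general dependent.

## 3 Theoretical results

Convergence of distributions is always in the Wasserstein distance $W_1$.

**Characterization of the long-run behavior.** Define
$$R=(1+\alpha)\int_0^1(1-u)\,(1-\pi(u))\,du.$$

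**Theorem 3.1 (Sharp threshold).** *Consider the one-dimensional model with $\alpha>1$, any $\tau\in\mathbb R$, and any policy.*

1. *If $R<1$, there is a unique equilibrium, and every trajectory converges to it.*
2. *If $R\ge1$, there is no equilibrium, and $m_t\to-\infty$ along every trajectory. If $R>1$, then for a constant $C$ independent of $t$,*
$$m_t\le C-\frac{(R-1)\,e^{\tau-1}}{2(1+\alpha)}\,t.$$

*In both cases, $\lim_{t\to\infty}\mathbb E\,H(X_t)=(1-R)_+/(1+\alpha)$.*

In $d$ dimensions, let $R_i$ be this number for criterion $i$. The outcome is decided by the Minkowski sum of segments
$$\mathcal Z=\sum_{i=1}^k\big[\,R_i-1,\ R_i-1+(1+\alpha_i)b_i\,\big]\,a_i.$$

**Theorem 3.2 (Correlated dimensions).**

1. *If $0$ lies in the interior of $\mathcal Z$, there is a unique equilibrium, and every trajectory converges to it.*
2. *If $0$ does not lie in the relative interior of $\mathcal Z$, there is no equilibrium. Every trajectory has $\mathbb E|X_t|\to\infty$, and $\langle z,m_t\rangle\to-\infty$ for each $z$ in the interior of $\mathcal Z$.*

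The two cases are exhaustive whenever the criteria with positive budget span $\mathbb R^d$.

**The shape of runaway bias.** Return to one dimension. A *window policy* verifies the lowest-ranked fraction $\delta$, the highest-ranked fraction $\sigma$, and everyone else with probability $\lambda$. Here $\delta+\sigma<1$ and $\lambda<1$, and any of the three may be zero. *Random audits* are the case $\delta=\sigma=0$.

**Theorem 3.3 (Universal travelling wave).** *Fix $\alpha>1$ and a window policy with $R\ge1$. There are a log-concave density $w$ and a number $c\ge0$, depending only on $(\alpha,\delta,\lambda,\sigma)$, with the following property. For every $\tau$, every $f_{\mathcal D}$, and every trajectory,*
$$\operatorname{Law}\big(e^{-\tau}(X_t-m_t)\big)\to w,\qquad m_{t+1}-m_t\to-c\,e^\tau.$$
*Moreover, $c>0$ if and only if $R>1$. Without verification, the convergence is exponentially fast.*

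**Effect of varying $\alpha$ and $\tau$.** Theorem 3.3 gives the dependence on $\tau$ exactly. The next result gives the dependence on $\alpha$.

**Theorem 3.4 (Speed of the wave).** *Under random audits, $c$ depends only on $a:=2R-1=(1-\lambda)\alpha-\lambda$. It is strictly increasing for $a\ge1$, and*
$$\tfrac18\ln a\ \le\ c\ \le\ \tfrac13\ln a.$$
*At $a=1$, the density $w$ is logistic.*

**Effect of the loss function.** Replace $|x-v|$ by $L(x-v)$, again multiplied by $\alpha$ when $x\ge v$. Assume that $L$ is even, convex, and zero only at $0$, and that $L'(r+1)/L'(r)\to1$ as $r\to\infty$. Assume also that $\int L(x-v)f_{\mathcal D}(v)\,dv<\infty$ for all $x$. The Huber loss and all powers $|z|^q$ with $q\ge1$ satisfy the conditions on $L$.

**Theorem 3.5 (Losses that have a threshold).** *Let $\alpha>1$, and use random audits at rate $\lambda$.*

1. *Suppose $\lambda=0$, or $L$ is Lipschitz and $\lambda$ is below a positive constant depending on $(L,\alpha,\tau)$. Then every trajectory satisfies $m_t\le C-\varepsilon t$ for some $C$ and some $\varepsilon>0$.*
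2. *If $L$ is not Lipschitz and $\lambda>0$, then $m_t$ is bounded along every trajectory.*

**Overview of the proofs.** For Theorems 3.1 and 3.2 we construct a potential that decreases in every round. Its growth at infinity is governed by $\mathcal Z$ (Section 5).

In the runaway phase this potential does not identify the shape. The difficulty is that the entropy constraint resets the temperature of the output density in every round, and this could amplify perturbations. A maximum principle shows that no amplification occurs if the variance of the log-density of the output is at least $1/2$ (Section 7). In Section 6 we prove exactly this bound, with equality only for Gaussians. Since no output is Gaussian, we obtain a strict contraction.

## 4 Specific examples of interventions

Put $\kappa=(\alpha-1)/(\alpha+1)$. Consider first a quota that selects the top fraction $b$ of the group, whose true utilities are then observed. Proportional representation is the case in which $b$ is the overall selection rate. Here $R=(1+\alpha)(1-b^2)/2$. Computing $R$ for two other policies gives the following comparison.

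| Who is verified | Stable if and only if | Critical $b$, $\alpha=1.1$ | Critical $b$, $\alpha=2$ |
|---|---|---|---|
| Highest-ranked (quota) | $b>\sqrt\kappa$ | 21.8% | 57.7% |
| Random sample | $b>\kappa$ | 4.8% | 33.3% |
| Lowest-ranked | $b>1-\sqrt{1-\kappa}$ | 2.4% | 18.4% |

Because $1-u$ is decreasing, the first policy maximizes $R$ among all policies of budget $b$, and the last minimizes it. At a selection rate of 2%, about that of the admissions case study in [6], the feedback from proportional representation alone is stabilizing only up to $\alpha\approx1.0008$.

For random audits with $\lambda>0$, Theorem 3.1 gives the long-run disadvantage exactly. If $V\sim f_{\mathcal D}$ is the score of an independent, correctly evaluated competitor, then
$$\lim_{t\to\infty}\Pr[X_t>V]=\tfrac12\big(1-\kappa/\lambda\big)_+ .$$

Next, take two groups with the same true density and the same random audit rate. Suppose $\alpha_2\ge\alpha_1>1$ and $\tau_2\ge\tau_1$, the groups differ in at least one parameter, and the second has $R>1$. By Theorems 3.1, 3.3, and 3.4, the gap between their mean evaluations grows linearly. In particular, a difference in information alone produces an unbounded gap.

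Finally, let $d=2$. Suppose the overall score $x_1+x_2$ is judged with parameter $\alpha>1$, the items $x_1$ and $x_2$ are judged with parameter $1$, and all three are audited at rate $\lambda>0$. The items contribute $[-\lambda,\lambda]^2$ to $\mathcal Z$, so the process is stable exactly when $R-1<\lambda$. Thus adding the two neutral criteria lowers the critical audit rate from $\frac{\alpha-1}{\alpha+1}$ to $\frac{\alpha-1}{\alpha+3}$.

## 5 Characterization of the long-run behavior

### 5.1 Preliminaries and the solution of one round

**Fact 5.1 (Log-concave densities).**

1. A log-concave density $f$ on $\mathbb R^d$ satisfies $-\ln\|f\|_\infty\le\mathsf{Ent}(f)\le d-\ln\|f\|_\infty$ [4].
2. For $d=1$ and $X\sim f$ with standard deviation $s$, we have $\|f\|_\infty\le 1/s$ and $\Pr[|X-\mathbb EX|>rs]\le e^{1-r}$ [17].
3. If log-concave densities converge weakly to a density, then the limit is log-concave. The convergence also holds almost everywhere, under a common bound $Ce^{-\varepsilon|x|}$ [9].

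By parts 1 and 3, the set $\{f\in\mathcal L_\tau:\mathbb E|X|\le C\}$ is compact for each $C$. For $d=1$, every $f\in\mathcal L_\tau$ has $e^{-\tau}\le\|f\|_\infty\le e^{1-\tau}$ and variance at most $e^{2\tau}$. Hence the centered members of $\mathcal L_\tau$ form a compact set when $d=1$.

The *varentropy* of a density $g$ is $\mathsf V(g)=\operatorname{Var}(\ln g(X))$, where $X\sim g$. The next lemma is a version of the Gibbs characterization in [6] that suits our setting.

**Lemma 5.2 (One round).** *Let $I:\mathbb R^d\to\mathbb R$ be convex and tend to infinity at infinity. Let $\mathcal C$ be its set of minimizers, and let $g_\beta\propto e^{-\beta I}$ for $\beta>0$.*

1. *$\mathsf{Ent}(g_\beta)$ decreases strictly from $+\infty$ to $\ln\operatorname{vol}(\mathcal C)$, and $\frac{d}{d\ln\beta}\mathsf{Ent}(g_\beta)=-\mathsf V(g_\beta)$.*
2. *If $\operatorname{vol}(\mathcal C)<e^\tau$, the unique solution of (Opt) is the $g_\beta$ of entropy $\tau$. Every density $g$ of finite expected loss satisfies*
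$$\beta\int I\,(g-g_\beta)\ \ge\ \mathsf{Ent}(g)-\tau. \tag{2}$$
*If $\operatorname{vol}(\mathcal C)\ge e^\tau$, the solutions are the feasible densities supported on $\mathcal C$.*
3. *Some solution lies in $\mathcal L_\tau$, and every solution $g$ satisfies $\int g\,\nabla I=0$.*

*Proof.* Assume $\min I=0$, and let $N(\beta)=\int e^{-\beta I}$. Then $\mathsf{Ent}(g_\beta)=\ln N+\beta\int Ig_\beta$, and differentiation gives the stated derivative. The function $N$ decreases from $\infty$ to $\operatorname{vol}(\mathcal C)$, and Fact 5.1 gives $\ln N\le \mathsf{Ent}(g_\beta)\le d+\ln N$. This proves the limits, except at $\beta=\infty$ when $\operatorname{vol}(\mathcal C)>0$. In that case $\int\beta Ie^{-\beta I}\to0$ by dominated convergence, which completes part 1.

The two sides of (2) differ by the relative entropy of $g$ with respect to $g_\beta$, which is positive unless $g=g_\beta$. If $\operatorname{vol}(\mathcal C)\ge e^\tau$, the uniform density on a convex subset of $\mathcal C$ of volume $e^\tau$ lies in $\mathcal L_\tau$ and has loss zero. This proves part 2 and the first claim of part 3.

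Finally, $\beta\int g_\beta\nabla I=-\int\nabla g_\beta=0$, and $\nabla I=0$ almost everywhere on $\mathcal C$. ∎

### 5.2 A potential function

For $X\sim f$, let $Y_i=\langle a_i,X\rangle$ have quantile function $Q_i$. Put
$$\varphi_i(u)=(1+\alpha_i)\Phi_i(u)-1,\qquad \Psi_i(y)=(1+\alpha_i)\int(y-v)_+\,dH_i(v).$$
The function $\varphi_i$ is nondecreasing, and $\int_0^1\varphi_i=R_i-1$. By (1), up to an additive constant,
$$I_f(x)=\sum_i\Big[\int_0^{\langle a_i,x\rangle}\varphi_i(F_i(y))\,dy+\Psi_i(\langle a_i,x\rangle)\Big]. \tag{3}$$
Define the potential
$$\mathcal G(f)=\sum_i\Big[\int_0^1\varphi_i(u)Q_i(u)\,du+\mathbb E\,\Psi_i(Y_i)\Big].$$
It is continuous in $W_1$, since each $\varphi_i$ is bounded and each $\Psi_i$ is Lipschitz.

**Lemma 5.3 (Properties of the potential).** *There is a constant $C$ such that, for all $f,g\in\mathcal L_\tau$,*
$$\mathcal G(g)-\mathcal G(f)\le\int I_f\,(g-f), \tag{4}$$
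$$\mathcal G(f)\ge\mathbb E\max_{z\in\mathcal Z}\langle z,X\rangle-C. \tag{5}$$

*Proof.* Let $\tilde Q_i$ be the quantile functions under $g$. The function $\varphi_i\circ F_i$ is nondecreasing and equals $\varphi_i(u)$ at $Q_i(u)$. Therefore
$$\varphi_i(u)\big(\tilde Q_i(u)-Q_i(u)\big)\le\int_{Q_i(u)}^{\tilde Q_i(u)}\varphi_i(F_i(y))\,dy.$$
Integrating in $u$ and using (3) gives (4).

Since $\varphi_i$ and $Q_i$ are both nondecreasing, $\int\varphi_iQ_i\ge(R_i-1)\mathbb EY_i$. Also $\Psi_i(y)\ge(1+\alpha_i)\big(b_iy_+-\int|v|\,dH_i\big)$. Now (5) follows from
$$\max_{z\in\mathcal Z}\langle z,X\rangle=\sum_i\big[(R_i-1)Y_i+(1+\alpha_i)b_i(Y_i)_+\big].\qquad∎$$

**Lemma 5.4 (Limit points).** *Along a trajectory, $\mathcal G(f_t)$ is nonincreasing, and every limit point of $(f_t)$ is an equilibrium.*

*Proof.* For any feasible $g$ with finite mean, (4) and the optimality of $f_{t+1}$ give
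$$\mathcal G(f_{t+1})-\mathcal G(f_t)\le\int I_{f_t}\,(g-f_t). \tag{6}$$
Taking $g=f_t$ proves monotonicity.

Suppose $f_t\to f$ along a subsequence. Then $f\in\mathcal L_\tau$, and the whole sequence $\mathcal G(f_t)$ converges, so the left side of (6) tends to zero. Along the subsequence the records converge in $W_1$, because each $\Phi_i$ is 1-Lipschitz. Hence the uniformly Lipschitz functions $I_{f_t}$ converge uniformly to $I_f$. In the limit, (6) gives $\int I_f(g-f)\ge0$. ∎

### 5.3 Uniqueness of the equilibrium

**Lemma 5.5 (Balance at an equilibrium).** *Every equilibrium has the form $f\propto e^{-\beta I_f}$ and satisfies*
$$\sum_i\big(R_i-1+(1+\alpha_i)\,\mathbb EH_i(Y_i)\big)\,a_i=0. \tag{7}$$
*If an equilibrium exists, then $0$ lies in the relative interior of $\mathcal Z$.*

*Proof.* If $f$ does not have this form, Lemma 5.2 shows that it is supported on the set $\mathcal C$ of minimizers of $I_f$. All terms in (3) are convex and their sum is constant on $\mathcal C$, so each is affine there. Thus $\varphi_i\circ F_i$ is constant on the interval $\langle a_i,\mathcal C\rangle$. On that interval $F_i$ runs from $0$ to $1$, so $\Phi_i(1)=0$. This contradicts $b_i<1$.

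Since $F_i(Y_i)$ is uniform, (7) is Lemma 5.2(3). Since $f$ is positive everywhere, $0<\mathbb EH_i(Y_i)<b_i$ whenever $b_i>0$. So (7) writes $0$ as a sum of relative interior points of the segments that define $\mathcal Z$. ∎

**Lemma 5.6 (Uniqueness).** *If $\mathcal Z$ has nonempty interior, there is at most one equilibrium.*

*Proof.* Let $f\propto e^{-\beta I_f}$ and $\tilde f\propto e^{-\tilde\beta I_{\tilde f}}$ be equilibria. The Brenier map between two positive, locally Hölder densities on $\mathbb R^d$ is a $C^1$ diffeomorphism with symmetric positive definite Jacobian [8]. Let $S$ be this map from $f$ to $\tilde f$.

Take $X\sim f$, and put $\tilde X=S(X)$ and $X^s=(1-s)X+s\tilde X$. A change of variables gives
$$\Delta(s):=\mathsf{Ent}(X^s)-\tau=\mathbb E\ln\det\big((1-s)\mathrm{Id}+s\nabla S(X)\big).$$
This function is concave and vanishes at $0$ and $1$. By strict concavity of $\ln\det$, we have $\Delta(1/2)>0$ unless $S$ is a translation.

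For $0<s\le1/2$, inequality (2) gives
$$\beta\,\mathbb E[I_f(X^s)-I_f(X)]\ge\Delta(s)\ge2s\Delta(1/2).$$
Divide by $s$ and let $s\to0$. Do the same at the other endpoint and add the results to get
$$D:=\mathbb E\big\langle\nabla I_f(X)-\nabla I_{\tilde f}(\tilde X),\,X-\tilde X\big\rangle\le-\big(2/\beta+2/\tilde\beta\big)\Delta(1/2).$$
On the other hand, (3) gives
$$\begin{aligned}D={}&\sum_i\mathbb E\big[\big(\varphi_i(F_i(Y_i))-\varphi_i(\tilde F_i(\tilde Y_i))\big)(Y_i-\tilde Y_i)\big]\\&+\sum_i(1+\alpha_i)\,\mathbb E\big[\big(H_i(Y_i)-H_i(\tilde Y_i)\big)(Y_i-\tilde Y_i)\big].\end{aligned}$$
The variables $\varphi_i(F_i(Y_i))$ and $\varphi_i(\tilde F_i(\tilde Y_i))$ have the same law. They are nondecreasing functions of $Y_i$ and $\tilde Y_i$, respectively. So each term of the first sum is nonnegative by the rearrangement inequality. Each term of the second sum is nonnegative because $H_i$ is nondecreasing.

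It follows that all these terms vanish and that $S(x)=x+y$ for some $y$. As $Y_i$ has a positive density, the vanishing of the second sum forces $\langle a_i,y\rangle=0$ whenever $b_i>0$. These $a_i$ span $\mathbb R^d$ because $\mathcal Z$ has an interior point. Hence $y=0$. ∎

### 5.4 Proofs of the threshold theorems

*Proof of Theorem 3.2.* Let $z$ be an interior point of $\mathcal Z$. By (5) and Lemma 5.4, there is $\varepsilon>0$ such that, for all $t$,
$$\langle z,m_t\rangle+\varepsilon\,\mathbb E|X_t|\le\mathcal G(f_0)+C. \tag{8}$$
In case 1, take $z=0$. Then the trajectory stays in a compact set. By Lemmas 5.4 and 5.6, it has exactly one limit point, which is the unique equilibrium.

In case 2, Lemma 5.5 excludes equilibria, so the trajectory has no limit point. By compactness, $\mathbb E|X_t|\to\infty$. The last claim follows from (8). ∎

*Proof of Theorem 3.1.* Here $\mathcal Z=[R-1,\ R-1+(1+\alpha)b]$. Its right endpoint is positive, since $R+(1+\alpha)b\ge(1+\alpha)/2>1$. Theorem 3.2 therefore gives part 1. For $R\ge1$ it excludes equilibria, and it gives $m_t\to-\infty$ if $b>0$. If $b=0$, then $R>1$, so it remains to prove the linear bound.

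Let $R>1$, and put $\Lambda=(1+\alpha)e^{1-\tau}$. By (1) and $\|f_t\|_\infty\le e^{1-\tau}$,
$$\mathbb E\,I_{f_t}'(X_t-s)\ge R-1-\Lambda s\qquad(s\ge0).$$
Apply (6) with $g$ the density of $X_t-(R-1)/\Lambda$. It shows that $\mathcal G$ drops by at least $(R-1)^2/(2\Lambda)$ in each round. By (5), $\mathcal G(f_t)\ge(R-1)m_t-C$, and the bound follows.

For $R<1$, the limit of $\mathbb EH(X_t)$ is given by (7). For $R\ge1$ the limit is zero, because $m_t\to-\infty$ and the variances are bounded. ∎

## 6 A sharp lower bound on varentropy

A log-concave density on $\mathbb R$ has varentropy at most $1$ [12], and the uniform density has varentropy $0$. We need a lower bound for a smaller class.

**Theorem 6.1 (Gaussians minimize varentropy).** *Let $g\propto e^{-U}$ be a density on $\mathbb R$. Suppose that $U'$ is locally absolutely continuous and that $U''$ is a nonnegative log-concave function. Then $\mathsf V(g)\ge1/2$, with equality if and only if $g$ is Gaussian.*

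Normalize so that $U(0)=U'(0)=0$. Since $U'$ takes both signs, $0$ is interior to the support of $U''$. Hence
$$K(x)=\frac{U(x)}{U'(x)^2},\qquad K(0)=\frac1{2U''(0)},$$
is positive and continuous. Chicone [7] used convexity of this ratio as a criterion for the period of an oscillator to be monotone.

**Lemma 6.2.** *The function $K$ is convex.*

*Proof.* Convolve $U''$ with a narrow Gaussian and integrate twice from $0$. This preserves log-concavity of the second derivative, and the resulting ratios converge pointwise to $K$. We may therefore assume that $U''$ is smooth and positive. Then $K$ is smooth, and for $x\ne0$,
$$(U')^4K''=6U(U'')^2-3(U')^2U''-2UU'U'''.$$
By reflection it suffices to consider $x>0$. Put $\xi=U'''(x)/U''(x)$ and $\omega(y)=U''(x-y)/U''(x)$. Log-concavity gives $\omega(y)\le e^{-\xi y}$. Let
$$M_0=\int_0^x\omega(y)\,dy=\frac{U'(x)}{U''(x)},\qquad M_1=\int_0^xy\,\omega(y)\,dy=\frac{U(x)}{U''(x)}.$$
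We must prove
$$(6-2\xi M_0)\,M_1\ge3M_0^2. \tag{9}$$
Choose $l\in(0,x]$ with $\int_0^le^{-\xi y}dy=M_0$. On $[0,x]$ we have $(y-l)\big(\omega(y)-e^{-\xi y}\mathbf 1_{y\le l}\big)\ge0$. Integrating gives $M_1\ge\int_0^lye^{-\xi y}dy$.

If $\xi=0$, this is (9). Otherwise put $z=e^{\xi l}$. Then $\xi M_0=1-1/z$ and $\xi^2M_1\ge(z-1-\ln z)/z$. Since $6-2\xi M_0=4+2/z>0$, it suffices to show that $(4z+2)(z-1-\ln z)\ge3(z-1)^2$. This is the classical inequality
$$\frac{(z-1)(z+5)}{4z+2}-\ln z\ge0 .$$
It holds because the left side vanishes at $z=1$ and has derivative $(z-1)^3/\big(z(2z+1)^2\big)$. ∎

*Proof of Theorem 6.1.* Let $x(s)$ be the increasing bijection of $\mathbb R$ with $U(x(s))=s^2/2$. Then $x'(s)=\sqrt{2K(x(s))}$. This function is locally Lipschitz, and $x''(s)=K'(x(s))$ almost everywhere. By Lemma 6.2, $x'$ is convex. Hence $h(s)=x'(s)+x'(-s)$ is nondecreasing on $[0,\infty)$.

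For $X\sim g$, the variable $\sqrt{2U(X)}$ has density proportional to $h(s)e^{-s^2/2}$ on $(0,\infty)$. Write $h(s)=h(0)+\int_0^sdh$. This exhibits its law as a mixture, over $r\ge0$, of the laws of a standard Gaussian $Z$ conditioned on $Z>r$.

Let $\mu_r=\mathbb E[Z\mid Z>r]$. Integration by parts gives
$$\mathbb E[Z^2\mid Z>r]=1+r\mu_r,\qquad\mathbb E[Z^4\mid Z>r]=3+(r^3+3r)\mu_r.$$
Therefore
$$\operatorname{Var}(Z^2\mid Z>r)=2+r\mu_r\,(1+r^2-r\mu_r).$$
This equals $2$ at $r=0$. For $r>0$ it exceeds $2$, by the standard Mills ratio bound $\mu_r<r+1/r$. The variance of a mixture is at least the average of the variances, so $\mathsf V(g)=\operatorname{Var}U(X)\ge1/2$.

Equality forces $h$ to be constant. The convex functions $x'(s)$ and $x'(-s)$ then have constant sum, so both are affine. A positive affine function on $\mathbb R$ is constant, so $U$ is quadratic. Conversely, a Gaussian has varentropy $1/2$. ∎

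## 7 Convergence to the travelling wave

### 7.1 The dynamics far below the true utilities

Fix a window policy with $R\ge1$. Write
$$[u]=\min\{\max\{u,\delta\},\,1-\sigma\},\qquad p=\delta+\frac1{(1+\alpha)(1-\lambda)}.$$
Then $\Phi(u)=(1-\lambda)([u]-\delta)$. By (1), $I_f'$ is a positive multiple of
$$[F]-p+\frac{H}{1-\lambda}. \tag{10}$$
Also, $R-1$ has the sign of $\int_0^1[u]\,du-p$. Hence $\delta<p<1-\sigma$.

The last term of (10) vanishes at $-\infty$, so we first drop it. For a log-concave density $f$, let $\Gamma_{\beta,p}f$ be the density $g$ with
$$(\ln g)'=-\beta\,([F]-p).$$
Here $(-\ln g)''=\beta f\,\mathbf 1_{\delta<F<1-\sigma}$ is log-concave, and $(\ln g)'$ is bounded. So Theorem 6.1 gives
$$\mathsf V(\Gamma_{\beta,p}f)>1/2. \tag{11}$$
The function $[F]-p$ has exactly one zero. By Lemma 5.2, a unique $\beta=\beta(f)$ gives entropy $\tau$. Put $Tf=\Gamma_{\beta(f),p}f$. The map $T:\mathcal L_\tau\to\mathcal L_\tau$ commutes with translations.

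**Lemma 7.1 (Continuity).** *Let $f_n\to f$ in $\mathcal L_\tau$. Let $\varepsilon_n\ge0$ be uniformly bounded nondecreasing functions that tend to zero pointwise. Let $g_{n,\beta}$ be the density with logarithmic derivative $-\beta([F_n]-p+\varepsilon_n)$. For large $n$, there is $\beta_n$ with $\mathsf{Ent}(g_{n,\beta_n})=\tau$. Moreover, $\beta_n\to\beta(f)$ and $g_{n,\beta_n}\to Tf$. The function $(f,\beta)\mapsto\mathsf V(\Gamma_{\beta,p}f)$ is continuous.*

*Proof.* Choose $x_-<x_+$ with $[F(x_-)]<p<[F(x_+)]$. The functions $[F_n]-p+\varepsilon_n$ are nondecreasing and uniformly bounded, and they converge pointwise to $[F]-p$. For large $n$ they are uniformly negative to the left of $x_-$ and uniformly positive to the right of $x_+$.

So whenever $\beta_n'\to\beta\in(0,\infty)$, the densities $g_{n,\beta'_n}$ converge pointwise to $\Gamma_{\beta,p}f$ under a common exponential bound. They converge in $W_1$, and their entropies and varentropies converge. Apply this at constant values of $\beta$ on either side of $\beta(f)$. Since entropy is continuous and strictly decreasing in $\beta$, the numbers $\beta_n$ exist and converge to $\beta(f)$. ∎

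The centered members of $\mathcal L_\tau$ form a compact set. So Lemma 7.1 and (11) give constants $0<\beta_-\le\beta_+<\infty$ and $v>1/2$ such that, for all $f\in\mathcal L_\tau$,
$$\beta(f)\in[\beta_-,\beta_+],\qquad\mathsf V(\Gamma_{\beta,p}f)\ge v\quad\text{for all }\beta\in[\beta_-,\beta_+]. \tag{12}$$

### 7.2 A comparison principle

For a log-concave density $f$ with quantile function $Q_f$, define its *profile*
$$J_f(u)=f(Q_f(u))=1/Q_f'(u),\qquad 0<u<1.$$
It is concave, since $J_f'=(\ln f)'\circ Q_f$. Conversely, each positive concave function on $(0,1)$ is the profile of a log-concave density, unique up to translation. We have
$$\mathsf{Ent}(f)=-\int_0^1\ln J_f,\qquad J_f(u)\ge\min\{u,1-u\}\,\sup J_f. \tag{13}$$
For $g=\Gamma_{\beta,p}f$, the profile is $C^1$ on $[0,1]$, vanishes at both ends, and satisfies
$$J_g'(u)=-\beta\big([F(Q_g(u))]-p\big). \tag{14}$$

**Lemma 7.2 (Comparison of profiles).** *Let $f,\tilde f$ be log-concave densities that are positive on $\mathbb R$. Let $g=\Gamma_{\beta,p}f$ and $\tilde g=\Gamma_{\tilde\beta,\tilde p}\tilde f$, with $p,\tilde p\in(\delta,1-\sigma)$. Put*
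$$A=\sup\frac{J_f}{J_{\tilde f}},\qquad M=\sup\frac{J_g}{J_{\tilde g}},\qquad B=\frac{\beta}{\tilde\beta}\max\Big\{\frac{p-\delta}{\tilde p-\delta},\frac{1-\sigma-p}{1-\sigma-\tilde p}\Big\},$$
*and assume $A<\infty$. If $M>B$, then $M<A$. If also $p=\tilde p$, then $M^{1+\eta}\le AB^\eta$, where $\eta=\min\{p,1-p\}$.*

*Proof.* By (14), the ratio $J_g/J_{\tilde g}$ extends continuously to $[0,1]$, and $B$ is the larger of its endpoint values. So if $M>B$, the function $J_g-MJ_{\tilde g}$ attains its maximum, zero, at an interior point $u_0$. At that point,
$$J_g=MJ_{\tilde g},\qquad J_g'=MJ_{\tilde g}',\qquad J_g''\le MJ_{\tilde g}''. \tag{15}$$
Second derivatives are taken from the left; they exist by (14).

Let $r=[F(Q_g(u_0))]$ and $\tilde r=[\tilde F(Q_{\tilde g}(u_0))]$. Put $\theta=\beta/(M\tilde\beta)$. Since $B\ge\beta/\tilde\beta$, we have $\theta<1$. The middle equation in (15) says $\tilde r-\tilde p=\theta(r-p)$, that is,
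$$\tilde r=\theta r+(1-\theta)r_0,\qquad r_0=\frac{\tilde p-\theta p}{1-\theta}.$$
The two inequalities contained in $M>B$ say exactly that $\delta<r_0<1-\sigma$. Hence $\delta<\tilde r<1-\sigma$.

Differentiating (14) at $u_0$ now gives $-J_{\tilde g}J_{\tilde g}''=\tilde\beta J_{\tilde f}(\tilde r)$. It also shows that $-J_gJ_g''$ is either $\beta J_f(r)$ or $0$. By (15) and the concavity of $J_f$,
$$\beta J_f(r)\ \ge\ M^2\tilde\beta\,J_{\tilde f}(\tilde r)\ \ge\ \frac{M^2\tilde\beta}{A}\big(\theta J_f(r)+(1-\theta)J_f(r_0)\big).$$
Rearranging gives
$$A\ \ge\ M\Big(1+\big(\tfrac1\theta-1\big)\frac{J_f(r_0)}{J_f(r)}\Big)\ >\ M.$$
If $p=\tilde p$, then $r_0=p$ and $1/\theta=M/B$. By (13), $J_f(p)/J_f(r)\ge\eta$. The last claim follows from $1+\eta(y-1)\ge y^\eta$. ∎

### 7.3 Contraction at fixed entropy

Define $\rho(f,\tilde f)=\sup_u|\ln J_f(u)-\ln J_{\tilde f}(u)|$. This distance ignores translations.

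**Theorem 7.3 (Contraction).** *There is $\vartheta<1$ such that $\rho(Tf,T\tilde f)\le\vartheta\,\rho(f,\tilde f)$ for all positive $f,\tilde f\in\mathcal L_\tau$.*

*Proof.* Let $r=\rho(f,\tilde f)$, which we may assume finite. Put $\beta=\beta(f)$ and $\tilde\beta=\beta(\tilde f)$. By symmetry, assume $\zeta:=\ln(\beta/\tilde\beta)\ge0$.

We first bound $\zeta$. Apply Lemma 7.2 with $\Gamma_{\beta e^r,p}\tilde f$ in the numerator and $\Gamma_{\beta,p}f$ in the denominator. Then $A\le e^r$ and $B=e^r$, so $M\le e^r$. By (13),
$$\mathsf{Ent}(\Gamma_{\beta e^r,p}\tilde f)\ge\mathsf{Ent}(\Gamma_{\beta,p}f)-r=\tau-r.$$
The density $\Gamma_{\tilde\beta,p}\tilde f$ has entropy $\tau$. So Lemma 5.2(1) gives
$$r\ \ge\ \int_{\tilde\beta}^{\beta e^r}\mathsf V(\Gamma_{s,p}\tilde f)\,\frac{ds}s\ \ge\ v\zeta+\frac r2 .$$
Here we used (12) on $[\tilde\beta,\beta]$ and (11) on $[\beta,\beta e^r]$. Thus $\zeta\le r/(2v)$.

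Now apply Lemma 7.2 to $Tf$ and $T\tilde f$ in both orders. This gives
$$\rho(Tf,T\tilde f)\le\max\Big\{\zeta,\ \frac{r+\eta\zeta}{1+\eta}\Big\}\le\frac{1+\eta/(2v)}{1+\eta}\,r.$$
The last coefficient is below $1$ because $v>1/2$. ∎

*Proof of Theorem 3.3.* Dilating the line by $e^{-\tau}$ reduces to $\tau=0$. The map $T$ then depends only on $\delta,\sigma,p$.

*The wave.* Let $\mathcal M$ be the set of centered $f\in\mathcal L_0$ with
$$\min\{u,1-u\}\le J_f(u)\le\beta_+\min\{u,1-u\}.$$
These densities are positive on $\mathbb R$, since $Q_f'=1/J_f$ is not integrable at either end. The space $(\mathcal M,\rho)$ is bounded. It is complete because concavity, these bounds, and $\int\ln J_f=0$ pass to $\rho$-limits. By (12)–(14), the centered version of $Tf$ lies in $\mathcal M$ for every $f\in\mathcal L_0$. For $f,\tilde f\in\mathcal M$, the difference $Q_f-Q_{\tilde f}$ has integral zero, so
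$$W_1(f,\tilde f)\le2\int_0^1u(1-u)\,\Big|\frac1{J_f}-\frac1{J_{\tilde f}}\Big|\,du\le2\rho(f,\tilde f).$$
Theorem 7.3 and the contraction principle give a unique $w\in\mathcal M$ and a number $c$ with $Tw=w(\cdot+c)$. Writing a bar for centering, they also give
$$\sup_{f\in\mathcal L_0}W_1\big(\overline{T^nf},\,w\big)\le C\vartheta^n. \tag{16}$$

*Its direction.* Let $X\sim w$, with distribution function $F_w$. Lemma 5.2(3) gives $\mathbb E\,[F_w(X-c)]=p$. The left side is strictly decreasing in $c$ and equals $\int_0^1[u]\,du$ at $c=0$. So $c$ has the sign of $R-1$.

*Convergence of trajectories.* By Theorem 3.1, $m_t\to-\infty$. Hence $H(\cdot+m_t)\to0$ pointwise. Fix $n$, and take any subsequence along which $\bar f_t$ converges. By compactness, we may refine it so that $\bar f_{t-n}\to f$ for some $f\in\mathcal L_0$. By (10) and $n$ applications of Lemma 7.1,
$$f_t(\cdot+m_{t-n})\to T^nf$$
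along this subsequence. By (16), every limit point of $\bar f_t$ is therefore within $C\vartheta^n$ of $w$. Since $n$ is arbitrary, $\bar f_t\to w$. Another application of Lemma 7.1 gives $f_{t+1}(\cdot+m_t)\to Tw$, and so $m_{t+1}-m_t\to-c$.

*The rate without verification.* In this case $f_t=T^tf_0$, so (16) applies directly. Let $c_t=m_t-m_{t+1}$. Lemma 5.2(3) gives $\mathbb E\,\bar F_t(\bar X_{t+1}-c_t)=p$. All the densities are bounded by $e$, so (16) implies $\mathbb E\,F_w(X-c_t)=p+O(\vartheta^t)$. The function $s\mapsto\mathbb E\,F_w(X-s)$ has nonzero derivative at $c$. Hence $c_t-c=O(\vartheta^t)$. ∎

## 8 Effect of the risk-averseness parameter on the speed

*Proof of Theorem 3.4.* Here $\delta=\sigma=0$ and $p=1/(1+a)$, so $c$ depends only on $a$. Dilate the wave so that $\beta=1+a$. Call the resulting density $w_a$, with distribution function $F$, profile $J_a$, and shift $s=s(a)\ge0$. Then
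$$(\ln w_a)'(x)=1-(1+a)F(x-s),\qquad c=s\,e^{-\mathsf{Ent}(w_a)}. \tag{17}$$
For $a=1$ we have $s=0$. So $J_1'=1-2u$ and $J_1=u(1-u)$. This is the profile of the standard logistic density, which has entropy $2$.

*Monotonicity.* Let $a<\tilde a$, and apply Lemma 7.2 to $f=w_a$ and $\tilde f=w_{\tilde a}$. The outputs are translates of the inputs, so $M=A$. Also $B=\max\{1,a/\tilde a\}=1$. Therefore $M\le1$, that is, $J_a\le J_{\tilde a}$. By (13), $\mathsf{Ent}(w_a)$ is nonincreasing in $a$.

As $x\to-\infty$, we have $w_a/F\to J_a'(0)=1$, and hence $F(x-s)/F(x)\to e^{-s}$. So (17) gives
$$J_a(u)=u-\tfrac12(1+a)e^{-s}u^2+o(u^2).$$
Thus $(1+a)e^{-s(a)}$ is nonincreasing in $a$. It follows that $s$, and with it $c$, is strictly increasing.

*Comparison with the Gumbel law.* Let $X\sim w_a$, and let $q$ be the density of $e^X$. By (17),
$$(\ln q)'(y)=-(1+a)\,F(\ln y-s)/y .$$
Since $J_a(u)\le u$, the function $e^{-x}F(x)$ is nonincreasing. So $q$ is log-convex. Integrals of log-convex functions are log-convex, so $\Pr[e^X>y]=\int_0^\infty q(y+z)\,dz$ is log-convex too.

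Thus $\Theta(y)=-\ln\Pr[e^X>y]$ is concave with $\Theta(0)=0$, and so $y\Theta'(y)\le\Theta(y)$. In terms of profiles, this is the upper bound in
$$u(1-u)\le J_a(u)\le-(1-u)\ln(1-u). \tag{18}$$
The lower bound is $J_1\le J_a$. The upper profile belongs to $G=\ln E$, where $E$ is a standard exponential variable. Its entropy is $1+\gamma$, where $\gamma$ is Euler's constant. Hence $1+\gamma\le\mathsf{Ent}(w_a)\le2$.

*Bounds on the shift.* Let $a>1$. Let $Y$ be standard logistic, and let primes denote independent copies. Lemma 5.2(3) gives $\Pr[X-X'>s]=1/(1+a)$. By (18), increments of the quantile function of $X$ lie between those of $G$ and $Y$. Therefore
$$\frac1{1+e^s}=\Pr[G-G'>s]\ \le\ \frac1{1+a}\ \le\ \Pr[Y-Y'>s]=\frac{1+(s-1)e^s}{(e^s-1)^2}.$$
The first inequality gives $s\ge\ln a$. The second gives
$$a\ \ge\ \frac{e^s-1-s}{e^{-s}-1+s}\ \ge\ e^{2s/3}.$$
With $y=s/3$, the last step is equivalent to $2\sinh y+\tanh y\ge3y$. This holds because the derivative $2\cosh y+\cosh^{-2}y$ is at least $3$ by the AM–GM inequality.

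Substituting these bounds in (17),
$$e^{-2}\ln a\ \le\ c\ \le\ \tfrac32e^{-1-\gamma}\ln a .$$
The constants are $0.135\ldots$ and $0.309\ldots$, which proves the theorem. ∎

## 9 Other loss functions

*Proof of Theorem 3.5.* Let $\psi$ be an odd nondecreasing version of $L'$. Let $\psi_\alpha$ equal $\alpha\psi$ on $(0,\infty)$ and $\psi$ elsewhere. With $V\sim f_{\mathcal D}$, the expected loss $I_t$ against the record of round $t$ satisfies
$$I_t'(x)=(1-\lambda)\,\mathbb E\psi_\alpha(x-X_t)+\lambda\,\mathbb E\psi_\alpha(x-V).$$
For each $\xi>0$, the growth assumption gives $\psi(r+s)\le C_\xi e^{\xi s}\psi(r)$ for $r\ge1$ and $s\ge0$. Together with Fact 5.1(2) and the moment assumption on $V$, this justifies the bounds and limits of expectations below.

*Part 1.* Say that $X$ is *below* $x$ if $X-x$ is stochastically dominated by $x-X$. This implies $\mathbb EX\le x$. We claim that $X_{t+1}$ is below $x$ whenever
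$$I_t'(x+z)+I_t'(x-z)>0\qquad\text{for all }z\ge0. \tag{19}$$
Indeed, (19) implies that $I_t(x+z)\ge I_t(x-z)$ and that all minimizers of $I_t$ lie to the left of $x$. By Lemma 5.2, $f_{t+1}(x+z)\le f_{t+1}(x-z)$ for $z\geq 0$, which proves the claim.

Suppose $\lambda=0$ or $\psi$ is bounded. Dominated convergence gives $I_0'(y)/\psi(y)\to\alpha$ and $I_0'(-y)/\psi(y)\to-1$ as $y\to\infty$. Also $I_0'(x-z)\ge I_0'(-x-z)$ for $x\ge0$. So (19) holds at $t=0$ for large $x$, and $X_1$ is below some point.

Now suppose $X_t$ is below $x$, and put $Y=X_t-x$. For $0\le\varepsilon\le1$, define $\chi_\varepsilon(y)=\psi_\alpha(y-\varepsilon)+\psi_\alpha(-y-\varepsilon)$. Since $-Y$ dominates $Y$,
$$\mathbb E\psi_\alpha(z-\varepsilon-Y)+\mathbb E\psi_\alpha(-z-\varepsilon-Y)\ \ge\ \mathbb E\chi_\varepsilon(z-Y).$$
For $|y|$ larger than some $r_0$, we have $\chi_\varepsilon(y)\ge\alpha\psi(|y|-1)-\psi(|y|+1)$, which is bounded below by a positive constant. On $[-r_0,r_0]$, the functions $\chi_\varepsilon$ converge in $L^1$ to $(\alpha-1)|\psi|$ as $\varepsilon\to0$. This limit is bounded away from zero outside any neighborhood of $0$.

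The density of $z-Y$ is at most $e^{1-\tau}$. Hence there are $\varepsilon,c_0>0$, depending only on $(L,\alpha,\tau)$, with $\mathbb E\chi_\varepsilon(z-Y)\ge c_0$ for all $z$. The left side of (19) at the point $x-\varepsilon$ is then at least
$$(1-\lambda)c_0-2\lambda\sup\psi,$$
where the second term is absent if $\lambda=0$. This is positive under the hypotheses, so $X_{t+1}$ is below $x-\varepsilon$. Induction proves part 1.

*Part 2.* Take $X_t$, $X_{t+1}$, and $V$ independent. By Lemma 5.2(3),
$$(1-\lambda)\,\mathbb E\psi_\alpha(X_{t+1}-X_t)+\lambda\,\mathbb E\psi_\alpha(X_{t+1}-V)=0.$$
If $m_{t+1}\le m_t$, the first term is bounded above by a constant independent of $t$. Since $\psi$ is unbounded, the second term tends to $-\infty$ as $m_{t+1}\to-\infty$, uniformly over $f_{t+1}\in\mathcal L_\tau$. Hence $m_{t+1}\ge\min\{m_t,-C\}$ for a fixed $C$. The same argument gives $m_{t+1}\le\max\{m_t,C\}$. ∎

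## 10 Conclusion, limitations, and future work

When evaluations become the reference data for later evaluations, the model of [6] has a sharp transition between bounded and unbounded bias. Its two parameters play different roles. Risk averseness and the verification policy decide whether the bias runs away, while the resource-information parameter sets the scale of the fall. Verification is most effective at the bottom of the ranking, which selection alone never reaches.

The results concern infinite populations, an unbounded score scale, parameters that are constant in time, and a record that covers one round. They measure only the informational effect of a quota, and we have not tested the feedback model on data.

Several mathematical questions remain open. We obtain the exact threshold only for the absolute loss and its multi-criteria version; for other Lipschitz losses we show that runaway persists at small audit rates. We give no rate of convergence in the stable phase. Finally, we prove convergence to a wave only for window policies in one dimension. Other policies can destroy the log-concavity needed in Theorem 6.1, and we do not know whether the shape must then converge.

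## References

[1] S. P. Anderson, J. K. Goeree, and C. A. Holt. Minimum-effort coordination games: stochastic potential and logit equilibrium. *Games and Economic Behavior* 34, 2001.

[2] Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

[3] A. Blanchet and G. Carlier. Optimal transport and Cournot–Nash equilibria. *Mathematics of Operations Research* 41, 2016.

[4] S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory* 57, 2011.

[5] L. E. Celis, C. Hays, A. Mehrotra, and N. K. Vishnoi. The effect of the Rooney Rule on implicit bias in the long term. *FAccT*, 2021. arXiv:2010.10992.

[6] L. E. Celis, A. Kumar, A. Mehrotra, and N. K. Vishnoi. Bias in evaluation processes: an optimization-based model. *NeurIPS*, 2023. arXiv:2310.17489.

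[7] C. Chicone. The monotonicity of the period function for planar Hamiltonian vector fields. *Journal of Differential Equations* 69, 1987.

[8] D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete and Continuous Dynamical Systems* 39, 2019.

[9] M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics* 4, 2010.

[10] V. Emelianov, N. Gast, K. P. Gummadi, and P. Loiseau. On fair selection in the presence of implicit variance. *EC*, 2020.

[11] D. Ensign, S. A. Friedler, S. Neville, C. Scheidegger, and S. Venkatasubramanian. Runaway feedback loops in predictive policing. *Conference on Fairness, Accountability and Transparency*, 2018.

[12] M. Fradelizi, M. Madiman, and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016. arXiv:1508.04093.

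[13] M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

[14] B. Jourdain and J. Reygner. Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. *Stochastic Partial Differential Equations: Analysis and Computations* 1, 2013.

[15] J. Kleinberg and M. Raghavan. Selection problems in the presence of implicit bias. *ITCS*, 2018.

[16] T. Lewis and J. W. Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability* 18, 1981.

[17] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[18] R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics* 128, 1997.

[19] R. Taori and T. B. Hashimoto. Data feedback loops: model-driven amplification of dataset biases. *ICML*, 2023. arXiv:2209.03942.

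[20] M. E. Yaari. The dual theory of choice under risk. *Econometrica* 55, 1987.

[21] A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation* 15, 2003.
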